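# A Cube-Root Law for Reinforcement Learning from Human Feedback with Bounded Value Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the *value diameter* $\alpha$, the largest spread of the optimal value function across states, controls the cost of learning from Bradley–Terry trajectory preferences. Finite-time regret bounds for stochastic environments contain a factor exponential in the horizon $H$, because lopsided comparisons carry almost no information. We show that a bounded diameter reduces this factor but does not remove it. For $1\le\alpha=o(\sqrt H)$, the optimal worst-prior Bayesian regret in tabular problems is, up to polynomial factors,

$$\exp\Big\{(1+o(1))\Big(\tfrac{3\pi^2}{32}(2\alpha-1)H\Big)^{1/3}\Big\}\sqrt T .$$

For $\alpha\gg\sqrt H$ the exponent becomes $(1+o(1))\alpha/2$. Both rates are attained by information-directed sampling (IDS) that chooses both compared policies. The upper bound holds for every prior and every $T$, with unknown transitions and without posterior consistency. With a fixed baseline policy, a factor $e^{H/2}$ is unavoidable even at diameter zero.

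## 1 Introduction

In reinforcement learning from human feedback (RLHF), an agent generates two trajectories and is told which one is preferred. Under the Bradley–Terry model, a comparison whose returns differ by $x$ has Fisher information of order $e^{-|x|}$. Returns can differ by $H$, so regret bounds usually depend on the inverse slope $\kappa\asymp e^H$ of the link function.

Qi, Yang, Zhang and Yang (2025) brought IDS to this problem. They state a Bayesian regret bound $\alpha\sqrt{TH\log K(\epsilon)}+T\epsilon+T_0$, where $K(\epsilon)$ is a covering number and $\alpha$ is an average value diameter. The link function does not appear in it. Its effect is absorbed by a posterior consistency assumption and an unquantified constant $T_0$. This suggests a question: *how much of the exponential cost of the link does a small value diameter actually remove?*

A natural guess is that only $e^{O(\alpha)}$ remains, since one step changes the attainable return by at most $\alpha+1$. The guess is false. Small random steps can split the returns into two distant groups with almost nothing between them. The agent then learns which group is better, but not by how much. We determine how effective such a split can be, and show that it is the only exponential obstacle.

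**Main contributions:**

1. We show that the exponent of the optimal regret is $\Theta(\alpha+(\alpha H)^{1/3})$, and find its leading constant on both sides of the transition at $\alpha\asymp\sqrt H$ (Theorem 4).
2. We prove a finite-time bound for IDS that attains this exponent under arbitrary priors, including priors that couple rewards, transitions and layers (Theorem 2).
3. We show that a fixed baseline, or a bound only on the average diameter, restores the exponent $H/2$. For the Gaussian link, the cube root becomes a square root (Section 5.2).

**Highlights on technical novelty:** The constant comes from an extremal problem for martingales whose variance is limited by the value diameter. To connect this problem to IDS, we group trajectories by their return under a *centerpoint* of the reward posterior. We then pass comparisons along policies that switch to optimal play at an intermediate step.

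**Comparisons with related works:** To our knowledge, the best previous dependence on the link for stochastic transitions is $\sqrt\kappa\asymp e^{H/2}$ (Schlaginhaufen et al., 2025). We improve it exponentially whenever $\alpha\le(1-c)H$, and to $e^{O(H^{1/3})}$ for bounded $\alpha$. Our polynomial factors are larger, and we make no claim of computational efficiency. Our lower bounds do not formally contradict the statement of Qi et al., whose $T_0$ may depend on the prior. They show that, for some priors, no algorithm has regret $\mathrm{poly}(S,A,H)\sqrt{T\log T}$ even when $T$ is exponential in $H$.

## 2 Related Works

**Reinforcement learning from human feedback:** Regret bounds involving $\kappa$ appear in Pacchiano et al. (2021), Wu and Sun (2023) and Schlaginhaufen et al. (2025). For bandits, Chen et al. (2025) remove the exponential factor by updating the baseline; see also Zhang et al. (2026) and Ben Yahmed et al. (2026). Closest in spirit is Zhan et al. (2023), where a bound on the advantage function reduces $\kappa$. That result uses different feedback, in which the annotator compares optimal $Q$-values. Xu et al. (2020) note that winning more comparisons need not mean having a higher expected return. The role of connectivity in estimation from comparisons is studied by Shah et al. (2016).

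**Information-directed sampling:** IDS is due to Russo and Van Roy (2014), and its regularized form for MDPs to Hao and Lattimore (2022). Qi et al. take the value diameter from Moradipari et al. (2023). Our use of a reference model, with designs weighted inversely to estimated gaps, follows Foster et al. (2021).

**Small deviations:** Cosine estimates for walks confined to an interval are classical (Mogul'skii, 1974). Cube-root barriers like ours arise in branching processes (Kesten, 1978; Fang and Zeitouni, 2010).

## 3 Preliminaries

### 3.1 Notations

The letters $C,c$ denote positive absolute constants that may change between lines. We write $\mathrm{Hel}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, so that $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le D_{\rm KL}$. Let $\sigma(x)=1/(1+e^{-x})$. Then $\mathrm{Hel}_\sigma(x,y)$ denotes the distance between the Bernoulli laws with means $\sigma(x)$ and $\sigma(y)$.

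### 3.2 Finite-horizon MDPs and interaction protocol

An environment $\mathcal E=(P,r)$ has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Its transition kernels $P_h$ and mean rewards $r_h(s,a)\in[0,1]$ are unknown. Put $d=SAH$. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has return $r(\tau)=\sum_hr_h(s_h,a_h)$.

The environment is drawn from a known prior $\rho$. In episode $t$ the agent runs two policies $\pi_0^t,\pi_1^t$ independently. It observes $\mathcal H_t=(\tau_0^t,\tau_1^t,o_t)$, where $o_t$ is Bernoulli with mean $\sigma(r(\tau_1^t)-r(\tau_0^t))$. We write $\mathbb E_t$ and $\mathbb I_t$ for expectation and mutual information given the earlier episodes.

### 3.3 Value function and Bayesian regret

Let $V_\pi$ be the expected return of $\pi$. Let $V_h^*$ be the optimal value function, with $V^*_{H+1}=0$. Let $\Pi$ be the set of deterministic Markov policies, and let $\pi^*\in\Pi$ be optimal from every state. Define

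$$\Theta_\alpha=\Big\{\mathcal E:\ \max_sV_h^*(s)-\min_sV_h^*(s)\le\alpha\ \text{ for all }h\Big\}.$$

The diameter of Qi et al. also includes the range of the reward noise. We omit it because preferences depend only on mean rewards.

The Bayesian regret and its optimal worst-prior value are

$$BR_T=\mathbb E\sum_{t=1}^T\big(V_{\pi^*}-V_{\pi_1^t}\big),\qquad \mathfrak R_T=\sup_{\rho\text{ on }\Theta_\alpha}\ \inf_{\rm algorithms}BR_T .$$

Unless stated otherwise, $1\le\alpha\le H-1$. We set

$$v=\frac{2\alpha-1}4,\qquad L=\Big(\frac{3\pi^2vH}8\Big)^{1/3}.$$

## 4 The IDS Algorithm with a Learned Baseline

### 4.1 Algorithm description

**Algorithm 1.** Given $\lambda>0$, in each episode compute the posterior and play

$$(\pi_0^t,\pi_1^t)\in\arg\max_{\pi_0,\pi_1\in\Pi}\ \mathbb E_t[V_{\pi_0}+V_{\pi_1}]+\lambda\,\mathbb I_t^{\pi_0,\pi_1}(\mathcal E;\mathcal H_t).$$

This is the generic rule of Qi et al., with the environment as learning target and two changes. The baseline is optimized, and the information term omits the unobserved per-step rewards.

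### 4.2 Returns near a prescribed value

Comparisons are informative between similar returns. We therefore measure how often optimal play ends near a target close to its expected return. Define

$$q=\inf\ \mathbb E_{\pi^*}\Big[\exp\Big(-\Big|z+\sum_{j=h}^Hr_j(s_j,a_j)-V_h^*(s)\Big|\Big)\ \Big|\ s_h=s\Big],$$

where the infimum is over $\mathcal E\in\Theta_\alpha$, $1\le h\le H+1$, states $s$, and $|z|\le(\alpha+1)/2$.

**Proposition 1.** *Uniformly in $S$ and $A$:*

1. $\log(1/q)\le C(\alpha+L)$.
2. $\log(1/q)\le(1+o(1))L$ *if $H\to\infty$ and $\alpha=o(\sqrt H)$.*
3. $\log(1/q)\le\alpha/2+C\sqrt H\log(2+\alpha/\sqrt H)$.

The proof is in Appendix B.

### 4.3 Regret analysis of Algorithm 1

**Theorem 2.** *For every $T$ there is a $\lambda$, depending only on $(S,A,H,\alpha,T)$, such that for every prior on $\Theta_\alpha$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T\big(2V_{\pi^*}-V_{\pi_0^t}-V_{\pi_1^t}\big)\le\frac{C\,S^{5/2}A^2H^{17/2}}{q}\,\sqrt T\,\log(2SAHT).$$

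The proof is in Appendix A.1. This bound charges both policies, whereas the lower bounds below charge only $\pi_1^t$.

## 5 Lower Bounds and the Exact Exponent

### 5.1 The cube-root law

**Theorem 3.** *Let $S\ge4H+4$ and $A\ge2$.*

1. *If $H\to\infty$, $\alpha=o(\sqrt H)$ and $T\ge H^2e^{2L}$, then $\mathfrak R_T\ge e^{(1-o(1))L}\sqrt T$.*
2. *If $\alpha\ge2$ and $T\ge e^\alpha$, then $\mathfrak R_T\ge e^{\alpha/2-1}\sqrt T/(16\alpha)$.*

The proof is in Appendix A.2. Both bounds use two-point priors in which everything is known except the rewards of the last layer.

**Theorem 4 (Cube-root law).** *Let $H\to\infty$ with $S\ge4H+4$, $A\ge2$ and $T\ge e^{3H}$. Suppose that $S$, $A$ and $\log T$ are bounded by a fixed polynomial in $H$. Then $\log(\mathfrak R_T/\sqrt T)=\Theta(\alpha+(\alpha H)^{1/3})$, and*

$$\log\frac{\mathfrak R_T}{\sqrt T}=(1+o(1))\cdot\begin{cases}\big(\frac{3\pi^2}{32}(2\alpha-1)H\big)^{1/3}&\text{if }\alpha/\sqrt H\to0,\\[3pt] \alpha/2&\text{if }\alpha/\sqrt H\to\infty.\end{cases}$$

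*Proof.* Theorem 2 gives $\log(\mathfrak R_T/\sqrt T)\le\log(1/q)+O(\log H)$, so Proposition 1 yields all the upper bounds. Theorem 3 yields the two sharp lower bounds. For the order of the lower bound, pass to a subsequence on which $\alpha/\sqrt H$ converges in $[0,\infty]$. If the limit is zero, use Theorem 3(1). Otherwise $L=O(\alpha)$, and Theorem 3(2) applies. ∎

### 5.2 Applications

We next vary the baseline, the notion of diameter and the link. The two propositions are proved in Appendix A.3.

**Proposition 5 (Fixed baseline).** *Let $T\ge e^{3H}$. There are a prior on one-state, three-action environments and a policy $\pi_0$ such that every algorithm with $\pi_0^t\equiv\pi_0$ has $BR_T\ge\frac18e^{(H-1)/2}\sqrt T$.*

One-state environments have diameter zero, so optimizing the baseline is essential.

**Remark (Average diameter).** Give mass $H^{-2}$ to the prior of Theorem 3(2) with $\alpha=H-1$, and the remaining mass to an environment with constant rewards. The root-mean-square diameter is then at most one, yet $BR_T\ge cH^{-3}e^{H/2}\sqrt T$ for $T\ge e^H$. This is why we bound the diameter on the whole support of the prior.

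**Proposition 6 (Gaussian link).** *Replace $\sigma$ by the standard normal distribution function. For fixed $\alpha\ge1$, in the regime of Theorem 4, $\log(\mathfrak R_T/\sqrt T)=\Theta(\sqrt H)$.*

## 6 Conclusion

With bounded value diameter, the cost of saturated preferences is a stretched exponential in the horizon, and IDS with a learned baseline attains the optimal exponent. We have not determined the constant in the window $\alpha\asymp\sqrt H$, the optimal polynomial factors, or whether a polynomial-time algorithm attains the same exponent.

## References

- Ben Yahmed, A., Abeille, M. and Calauzènes, C. (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Chen, M., Chen, Y., Sun, W. and Zhang, X. (2025). Avoiding exp(R_max) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
- Fang, M. and Zeitouni, O. (2010). Consistent minimal displacement of branching random walks. *Electron. Commun. Probab.* 15.
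- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Hao, B. and Lattimore, T. (2022). Regret bounds for information-directed reinforcement learning. *NeurIPS*.
- Kesten, H. (1978). Branching Brownian motion with absorption. *Stochastic Process. Appl.* 7.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Mogul'skii, A. A. (1974). Small deviations in a space of trajectories. *Theory Probab. Appl.* 19.
- Moradipari, A., Pedramfar, M., Shokrian Zini, M. and Aggarwal, V. (2023). Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. *NeurIPS*.
- Pacchiano, A., Saha, A. and Lee, J. (2021). Dueling RL: reinforcement learning with trajectory preferences. arXiv:2111.04850.
- Qi, H., Yang, H., Zhang, Q. and Yang, Z. (2025). Sample-efficient reinforcement learning from human feedback via information-directed sampling. arXiv preprint.
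- Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.* 21.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via information-directed sampling. *NeurIPS*.
- Schlaginhaufen, A., Ouhamma, R. and Kamgarpour, M. (2025). Efficient preference-based reinforcement learning: randomized exploration meets experimental design. arXiv:2506.09508.
- Shah, N. et al. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR* 17.
- Wu, R. and Sun, W. (2023). Making RL with preference-based feedback efficient via randomization. arXiv:2310.14554.
- Xu, Y., Wang, R., Yang, L., Singh, A. and Dubrawski, A. (2020). Preference-based reinforcement learning with finite-time guarantees. *NeurIPS*.
- Zhan, W., Uehara, M., Sun, W. and Lee, J. D. (2023). Provable reward-agnostic preference-based reinforcement learning. arXiv:2305.18505.
- Zhang, C., Li, X., Di, Q., Zhang, W. and Gu, Q. (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

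## A Proofs of Theorems and Propositions

### A.1 Proof of Theorem 2

Steps 1–5 concern a fixed episode $t$. Lemmas 8 and 9 are stated in Appendix C.

**Step 1 (A reference environment).** Let $\hat P_h=\mathbb E_tP_h$. By the centerpoint theorem (Rado, 1946), there is $\hat r\in[0,1]^d$ such that every closed halfspace containing $\hat r$ has mass at least $1/(d+1)$ under the posterior of $r$.

Hats denote laws, expectations and values in $(\hat P,\hat r)$, which need not belong to $\Theta_\alpha$. For a distribution $\mu$ on $\Pi$, the subscript $\mu$ means that the policy is first drawn from $\mu$. Write $x_r=r(\tau)-r(\tau')$ and define

$$f_P(\tau)=\sum_{h<H}\mathrm{Hel}^2\big(P_h(\cdot|s_h,a_h),\hat P_h(\cdot|s_h,a_h)\big),\qquad f_r(\tau,\tau')=\mathrm{Hel}_\sigma^2(x_r,x_{\hat r}),$$

$$\varepsilon(\mu)^2=\hat{\mathbb E}_\mu f_P+\hat{\mathbb E}_{\mu\otimes\mu}f_r,\qquad I(\mu)=\mathbb E_{\pi,\pi'\sim\mu}\,\mathbb I_t^{\pi,\pi'}(\mathcal E;\mathcal H_t).$$

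We claim that

$$\mathbb E_t\,\varepsilon(\mu)^2\le CdH^2I(\mu).\tag{1}$$

Let $\mathcal E'=(P',r')$ be an independent posterior sample. For a fixed pair of policies, the expected squared Hellinger distance between the laws of $\mathcal H_t$ under $\mathcal E$ and $\mathcal E'$ is at most $4\,\mathbb I_t^{\pi,\pi'}(\mathcal E;\mathcal H_t)$. This follows from the triangle inequality through the posterior predictive law.

By convexity, $\mathrm{Hel}^2(P_h,\hat P_h)\le\mathbb E_{P'}\mathrm{Hel}^2(P_h,P_h')$. Next, fix $r,\tau,\tau'$. With probability at least $1/(d+1)$ over $r'$, the number $x_{\hat r}$ lies between $x_r$ and $x_{r'}$. Hence $f_r\le(d+1)\mathbb E_{r'}\mathrm{Hel}_\sigma^2(x_r,x_{r'})$ by Lemma 8(d). Lemma 8(a) and data processing now give

$$\mathbb E_t\mathbb E_\mu f_P\le16H\,I(\mu),\qquad\mathbb E_t\mathbb E_{\mu\otimes\mu}f_r\le16(d+1)I(\mu).$$

By Lemma 8(c) and convexity, $\mathbb E_t\mathrm{Hel}^2(\mathbb P_\mu,\hat{\mathbb P}_\mu)\le16H^2I(\mu)$. Twice this bound holds for pairs of trajectories. Since $f_P\le2H$ and $f_r\le2$, Lemma 8(b) gives $\mathbb E_t\varepsilon(\mu)^2\le C(d+H^3)I(\mu)$, which implies (1).

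**Step 2 (A design).** Define the *level* $\ell(\tau)=\lfloor\hat r(\tau)\rfloor$. Let $\mathcal F$ be the span of the functions $\mathbf 1\{\ell(\tau)=\ell,\ (s_h,a_h)=(s,a)\}$. Its dimension is at most $D=(H+1)d$. Every nonempty $\Pi'\subseteq\Pi$ carries a distribution $\mu$ with

$$\hat{\mathbb E}_\pi f^2\le D\,\hat{\mathbb E}_\mu f^2\qquad(\pi\in\Pi',\ f\in\mathcal F).\tag{2}$$

This is the argument of Kiefer and Wolfowitz (1960). Let $\Sigma_\pi$ be the second-moment matrix of the spanning functions, and maximize $\log\det\Sigma_\mu$ on the joint range of these matrices. Optimality gives $\mathrm{tr}(\Sigma_\mu^{-1}\Sigma_\pi)\le D$, hence (2).

Through Step 4, fix $\Pi'$, this $\mu$, and $\mathcal E\in\Theta_\alpha$. Write $\varepsilon=\varepsilon(\mu)$ and $\mu_\ell=\hat{\mathbb P}_\mu(\ell(\tau)=\ell)$. Apply (2) to indicators of levels and of state-action pairs. With Lemma 8(c), this gives, for $\pi\in\Pi'$,

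$$\hat{\mathbb P}_\pi(\ell(\tau)=\ell)\le D\mu_\ell,\qquad\mathrm{TV}(\mathbb P_\pi,\hat{\mathbb P}_\pi)\le\sqrt{HD}\,\varepsilon.\tag{3}$$

**Step 3 (The reward error is nearly a function of the return).** Put $X=r(\tau)$ and $g=r(\tau)-\hat r(\tau)$. We construct a Lipschitz function $m$ such that, for all $\pi\in\Pi'$ and almost all $x$,

$$\mathbb E_\pi|g-m(X)|\le CDH^{5/2}\varepsilon,\qquad|m'(x)|\ \mathbb E_\pi e^{-|X-x|}\le CDH^{5/2}\varepsilon.\tag{4}$$

For each level with $\mu_\ell>0$, let $\psi_\ell\in[-H,H]$ be a median of $g$ on that level under $\hat{\mathbb P}_\mu$. Set $y_\ell=\ell+\psi_\ell$.

Two trajectories on the same level have $|x_{\hat r}|\le1$. Given the first, the second has its error on the opposite side of the median with probability at least $1/2$. Lemma 8(d) therefore gives

$$\sum_\ell\mu_\ell^2\,\hat{\mathbb E}_\mu\big[(g-\psi_\ell)^2\mid\ell\big]\le CH^2\varepsilon^2 .$$

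The function $\mathbf 1\{\ell(\tau)=\ell\}(g-\psi_\ell)$ belongs to $\mathcal F$. By (2), (3) and Cauchy–Schwarz,

$$\hat{\mathbb E}_\pi|g-\psi_{\ell(\tau)}|\le D\sum_\ell\mu_\ell\,\hat{\mathbb E}_\mu\big[(g-\psi_\ell)^2\mid\ell\big]^{1/2}\le CDH^{3/2}\varepsilon.\tag{5}$$

Now let $\tau,\tau'$ lie on levels $\ell,k$ with $\psi_\ell\ge\psi_k$. With conditional probability at least $1/4$, we have $g(\tau)\ge\psi_\ell$ and $g(\tau')\le\psi_k$. In that case $x_{\hat r}+\psi_\ell-\psi_k$ lies between $x_{\hat r}$ and $x_r$, and is within $1$ of $y_\ell-y_k$. Both parts of Lemma 8(d) give

$$\sum_{\ell,k}\mu_\ell\mu_ke^{-|y_\ell-y_k|}(\psi_\ell-\psi_k)^2\le CH^2\varepsilon^2.\tag{6}$$

Let $W(x)=\sum_\ell\mu_\ell e^{-|x-y_\ell|}$. Let $m(x)$ and $\varsigma(x)^2$ be the mean and variance of $\psi_\ell$ under the weights $\mu_\ell e^{-|x-y_\ell|}/W(x)$. Write the variance as half the mean squared difference of two independent copies. Then (6) and the triangle inequality give $\varsigma(x)\le CH\varepsilon/W(x)$.

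Away from the points $y_\ell$, the derivative $m'(x)$ is the covariance of $\psi_\ell$ and $\mathrm{sign}(y_\ell-x)$ under these weights. Also $W(y_\ell)\ge\mu_\ell$. Consequently,

$$|m'(x)|\le\min\{H,\ CH\varepsilon/W(x)\},\qquad\mu_\ell|\psi_\ell-m(y_\ell)|\le CH\varepsilon.\tag{7}$$

Let $G$ be the event $|g-\psi_{\ell(\tau)}|\le1$. By (5), $\hat{\mathbb P}_\pi(G^c)\le CDH^{3/2}\varepsilon$. On $G$, with $\ell=\ell(\tau)$, we have $|X-y_\ell|\le2$. Thus $W\ge e^{-2}\mu_\ell$ between $X$ and $y_\ell$, and (7) gives $|\psi_\ell-m(X)|\le CH\varepsilon/\mu_\ell$. Off $G$ this difference is at most $2H$. Using (3) and (5), we obtain

$$\hat{\mathbb E}_\pi|g-m(X)|\le CDH^{5/2}\varepsilon,\qquad\hat{\mathbb E}_\pi e^{-|X-x|}\le e^2DW(x)+CDH^{3/2}\varepsilon .$$

Pass to $\mathbb P_\pi$ using (3), and multiply the second inequality by the first bound in (7). This proves (4).

**Step 4 (Crossing the range of returns).** For $1\le h\le H+1$, let the *hybrid* $\pi^{(h)}$ follow $\pi$ before step $h$ and $\pi^*$ from step $h$ on. Thus $\pi^{(1)}=\pi^*$ and $\pi^{(H+1)}=\pi$. Suppose that all hybrids of $\pi$ belong to $\Pi'$.

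The process $Z_h=\sum_{j<h}r_j+V_h^*(s_h)$ runs from $V_{\pi^*}$ to $X$. Its increments have size at most $\alpha+1$, because both $V_h^*(s_h)$ and $r_h+V_{h+1}^*(s_{h+1})$ lie in $[\min V_{h+1}^*,\max V_{h+1}^*+1]$. If $x$ lies between $V_{\pi^*}$ and $X$, some $Z_h$ is therefore within $(\alpha+1)/2$ of $x$. By the definition of $q$,

$$\mathbb P_\pi(x\text{ lies between }V_{\pi^*}\text{ and }X)\le\sum_{h=1}^{H+1}\mathbb P_\pi\Big(|Z_h-x|\le\frac{\alpha+1}2\Big)\le\frac1q\sum_{h=1}^{H+1}\mathbb E_{\pi^{(h)}}e^{-|X-x|}.$$

Multiply by $|m'(x)|$ and integrate over $[0,H]$. By (4),

$$\mathbb E_\pi|m(X)-m(V_{\pi^*})|\le CDH^{9/2}\varepsilon/q .$$

A hybrid of a hybrid is a hybrid of $\pi$, so this holds for every hybrid $\pi'$ as well. Finally, $V_{\pi'}-\hat V_{\pi'}=\mathbb E_{\pi'}g+(\mathbb E_{\pi'}-\hat{\mathbb E}_{\pi'})\hat r(\tau)$. By (3) and (4), every hybrid satisfies

$$|V_{\pi'}-\hat V_{\pi'}-m(V_{\pi^*})|\le K\varepsilon,\qquad K=CDH^{9/2}/q.\tag{8}$$

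**Step 5 (Regret against information).** Let $\hat\Delta(\pi)=\max_{\pi'}\hat V_{\pi'}-\hat V_\pi$. For $0\le j\le J$ put $\delta_j=2^{-j}H$ and $\Pi_j=\{\pi:\hat\Delta(\pi)\le\delta_j\}$, so that $\Pi_0=\Pi$. Let $\mu^j$ be the design on $\Pi_j$, and let $\varepsilon_j=\varepsilon(\mu^j)$. These designs depend on the posterior but not on $\mathcal E$.

Fix $\mathcal E$ and $\pi\in\Pi_j$. Let $k\le j$ be the largest index such that $\Pi_k$ contains all hybrids of $\pi$. Every hybrid $\pi'$ has $V_{\pi'}\ge V_\pi$, so (8) gives

$$V_{\pi^*}-V_\pi\le\delta_j+2K\varepsilon_k,\qquad\hat\Delta(\pi')\le\delta_j+2K\varepsilon_k .$$

If $k\le j-2$, some hybrid has $\hat\Delta(\pi')>\delta_k/2$, which forces $2K\varepsilon_k>\delta_k/4$. If $k\ge j-1$, then $2K\varepsilon_k\le2\delta_j+K^2\varepsilon_k^2/\delta_k$. In both cases,

$$V_{\pi^*}-V_\pi\le3\delta_j+16K^2\sum_{i=0}^J\frac{\varepsilon_i^2}{\delta_i}.\tag{9}$$

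Draw $j$ with probability $p_j=2^j/(2^{J+1}-1)$, and then draw $\pi_0,\pi_1$ independently from $\mu^j$. Note that $\delta_J/(2\delta_j)\le p_j\le\delta_J/\delta_j$. Set $\Gamma=Cd^3H^{13}/q^2$. By (1) and (9), on average over this draw,

$$\mathbb E_t[2V_{\pi^*}-V_{\pi_0}-V_{\pi_1}]-\frac\Gamma{\delta_J}\,\mathbb I_t^{\pi_0,\pi_1}(\mathcal E;\mathcal H_t)\le6(J+1)\delta_J.\tag{10}$$

With $\lambda=\Gamma/\delta_J$, Algorithm 1 minimizes the left side, so its pair satisfies (10).

**Step 6 (Summation).** By the chain rule, the expected information terms sum to $\mathbb I(\mathcal E;\mathcal H_{1:T})$. Let $n=2SHT$. Round rewards down to multiples of $1/n$, and replace each transition row by the row proportional to $\lceil nP_h(\cdot|s,a)\rceil$.

There are at most $(n+1)^{(S+1)d}$ rounded environments. Rounding lowers the log-likelihood of any history by at most $2HTS/n+TH/n\le2$. Mutual information is at most the expected KL divergence to any fixed law. Taking the uniform mixture of the rounded environments gives $\mathbb I(\mathcal E;\mathcal H_{1:T})\le CSd\log(2dT)$.

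The total regret is thus at most $6(J+1)\delta_JT+C\Gamma Sd\log(2dT)/\delta_J$. If $\sqrt{\Gamma Sd/T}\ge H$, the trivial bound $2HT$ suffices. Otherwise take the least $J$ with $\delta_J\le\sqrt{\Gamma Sd/T}$. The result is $C\sqrt{\Gamma SdT}\log(2dT)$, as claimed. ∎

### A.2 Proof of Theorem 3

We use the bound

$$D_{\rm KL}\big(\mathrm{Ber}(\sigma(x))\,\|\,\mathrm{Ber}(\sigma(y))\big)\le\tfrac12(x-y)^2\max_{u\text{ between }x,y}\sigma'(u),\qquad\sigma'(u)\le\min\{\tfrac14,e^{-|u|}\}.\tag{11}$$

In the constructions, unused states and actions are copies of used ones.

**Part (1).** Fix $\theta\in(0,1/4)$, and put $\alpha'=\alpha-1/H$. Note that $\alpha=o(L)$.

**Step 1 (A persistent walk).** Let $\zeta_2$ be a uniform sign. At each later step the sign flips with probability $1/(2\alpha')$. Put $M_1=0$ and

$$M_h=\frac12\sum_{2\le j<h}\zeta_j+\frac{\alpha'}2\zeta_h .$$

This is a martingale with increments bounded by $\alpha$. From $h=2$ on, their conditional variance is $v'=(2\alpha'-1)/4=(1+o(1))v$.

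Suppose that $M$ is in an open interval of half-width $b\ge4\alpha$, and set $\eta=\sqrt{\alpha/b}$. The probability that it stays there for $n$ more steps is at most

$$\eta^{-1}\exp\Big(-(1-\eta)^3\frac{\pi^2v'n}{8b^2}\Big).\tag{12}$$

To see this, center the interval at zero and put $\omega=(1-\eta)\pi/(2b)$. Then $\cos(\omega x)\ge\eta$ for $|x|\le b$, and $\cos(\omega x)\ge0$ for $|x|\le b+\alpha$. For $|x|<b$ and an increment $\xi$, Taylor's formula gives

$$\mathbb E\cos(\omega(x+\xi))\le\Big(1-\frac{\omega^2v'}2\Big)\cos(\omega x)+\frac{\omega^3\alpha v'}6\le\Big(1-(1-\eta)\frac{\omega^2v'}2\Big)\cos(\omega x).$$

Iterating on the survival event proves (12).

**Step 2 (A shrinking barrier).** Divide time into consecutive stages, each with its own interval. Put $L'=(1-\theta)L$ and $k=\lceil2/\theta\rceil$.

- Stage $0$ lasts $\lfloor\theta H/2\rfloor$ steps. Its interval is $(-L,2L)$ if the first action is $1$, and $(-2L,L)$ if it is $2$.
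- Stage $i\in\{1,\dots,k\}$ has interval $(-b_i,b_i)$, where $b_i=L'(k+1-i)/k$. It lasts $\lceil8b_i^2L'/(\pi^2vk)\rceil$ steps.

Let $\nu$ be the first time at which $M$ is outside the current interval, or the end of stage $k$ if there is no such time. Stages $1,\dots,k$ take at most $(1-\theta)^3(1+1/k)^3H+k\le(1-\theta)H+k$ steps. Hence $\nu<H-\lceil\alpha\rceil$ for large $H$.

By (12), the probability of surviving stages $1,\dots,i-1$ is at most $\exp(-(i-1)L'/k+o(L))$. An exit in stage $i$ forces $|M_\nu|\ge b_i$. Summing over the stages and the event of no exit gives, for either first action and large $H$,

$$\mathbb Ee^{-|M_\nu|}\le e^{-L}+(k+1)e^{-L'+o(L)}\le e^{-(1-2\theta)L}.\tag{13}$$

By (12) again, stage $0$ is survived with probability $o(1)$. Its overshoot is $o(L)$. Optional stopping shows that $\mathbb P(M_\nu\ge0)$ tends to $1/3$ under action $1$ and to $2/3$ under action $2$.

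**Step 3 (Two environments).** Only the first action has an effect. Before time $\nu$, the state records that action, $\sum_{2\le j<h}\zeta_j$ and $\zeta_h$. From time $\nu$ on, it records $\zeta_\nu$ and the label $\mathbf 1\{M_\nu\ge0\}$. Each layer needs at most $4H+4$ states.

Let $\Delta=\frac14e^{(1-2\theta)L}/\sqrt T\le1/H$. In the environments $\mathcal E_\pm$, all rewards equal $1/2$ except the following:

- each step $2\le h<\nu$ pays $(1+\zeta_h)/2$;
- each of the $\lceil\alpha\rceil$ steps before the last pays $1/2+\alpha'\zeta_\nu/(2\lceil\alpha\rceil)$;
- the last step pays $1/2\pm\Delta\mathbf 1\{M_\nu\ge0\}$.

The return is therefore $H/2+M_\nu\pm\Delta\mathbf 1\{M_\nu\ge0\}$.

Without the $\Delta$ term, optional stopping shows that an unstopped state at step $h\ge2$ has value $(H-h+1)/2+\alpha'\zeta_h/2$. A stopped state also has value within $\alpha'/2$ of $(H-h+1)/2$. The $\Delta$ term adds at most $\Delta$ to the spread, so $\mathcal E_\pm\in\Theta_\alpha$.

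**Step 4 (Testing).** For large $H$, each first action is $\Delta/4$-suboptimal in one of the two environments. The preference laws differ only when the two trajectories have different labels. Their unperturbed returns then differ by $|M_\nu|+|M'_{\nu'}|$.

The trajectories are independent given their first actions. By (11) and (13), each episode contributes at most $6\Delta^2e^{-2(1-2\theta)L}$ to the KL divergence, so the total is at most $3/8$. Lemma 9 gives $BR_T\ge e^{(1-2\theta)L}\sqrt T/64$. Let $\theta\downarrow0$.

**Part (2).** Put $G=\alpha-1$ and $\Delta=\frac12e^{\alpha/2-1}/\sqrt T\le\frac12$. There are two absorbing states, high and low. At the first step, action $1$ pays $1/2$ and leads to the high state with probability $1/2$. Action $2$ pays $0$ and leads there with probability $1/2+1/(2G)$.

At steps $2,\dots,H-1$, the high state pays $G/(H-2)$ and the low state pays $0$. At step $H$ they pay $1/2\pm\Delta$ and $1/2$ respectively. Both environments lie in $\Theta_\alpha$, and each first action is $\Delta/(2G)$-suboptimal in one of them.

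High and low returns differ by at least $\alpha-2$. By (11), the total divergence is at most $2T\Delta^2e^{2-\alpha}=1/2$. Lemma 9 completes the proof. ∎

### A.3 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Action $0$ always pays $0$, and $\pi_0$ always plays it. Actions $1$ and $2$ pay $1$ at steps $h\ge2$. At step $1$ they pay $1/2\pm\Delta$ and $1/2\mp\Delta$, where $\Delta=\frac14e^{(H-1)/2}/\sqrt T$. The sign is uniform.

Let $R_+$ be the expected regret under the plus sign. An episode in which $\tau_1$ uses action $0$ costs at least $1/2$, so there are at most $2R_+$ such episodes in expectation. In all other episodes the returns differ by at least $H-1$. By (11), the total divergence is at most

$$\Delta^2R_++2T\Delta^2e^{1-H}=\Delta^2R_++\tfrac18 .$$

If $R_+\ge T\Delta$, then $BR_T\ge T\Delta/2$. Otherwise $\Delta^2R_+\le T\Delta^3\le1/64$, and Lemma 9 with gap $2\Delta$ gives the same bound. ∎

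*Proof of Proposition 6.* Let $\Phi$ be the normal distribution function. We use Mills' estimate $\Phi(-|x|)\asymp e^{-x^2/2}/(1+|x|)$.

For the upper bound, the proof of Theorem 2 changes only as follows.

- In Lemma 8(d), now $\vartheta'(u)\ge ce^{-u^2/4}$. The exponential factor becomes $e^{-\min(x^2,y^2)}$, and the one in (6) becomes $e^{-2(y_\ell-y_k)^2}$.
- Define $W$ and $m$ with the kernel $e^{-4(x-y_\ell)^2}$. The bound on $\varsigma$ is unchanged. Now $m'$ is the covariance of $\psi_\ell$ and $8y_\ell$, so its bound gains a factor $16H$.
- On $G$ we have $e^{-8(X-x)^2}\le e^{32}e^{-4(y_\ell-x)^2}$. Hence (4) holds with $e^{-8(X-x)^2}$ and one more factor of $H$. Accordingly, define $q$ with $e^{-8u^2}$ in place of $e^{-|u|}$.
- In Step 6, refine the grid by a factor $CH$, which bounds the Lipschitz constant of $\log\Phi$ on $[-H,H]$.

Inequality (14) below, with $n=1$, $\theta=1/2$ and $f=H^{1/4}$, shows that the martingale ends in $[-f,f]$ with probability $e^{-O(\sqrt H)}$. Thus $q\ge e^{-O(\sqrt H)}$.

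For the lower bound, use only stage $0$ of Appendix A.2, with $H^{1/4}$ in place of $L$. By (12), $\mathbb Ee^{-M_\nu^2/4}\le e^{-c\sqrt H}$, and the label probabilities still tend to $1/3$ and $2/3$. Bounding KL by $\chi^2$ gives, for $\Delta\le1$,

$$D_{\rm KL}\big(\mathrm{Ber}(\Phi(x+\Delta))\,\|\,\mathrm{Ber}(\Phi(x-\Delta))\big)\le C\Delta^2e^{-x^2/4}.$$

Each episode therefore contributes at most $C\Delta^2e^{-2c\sqrt H}$. Apply Lemma 9 with $\Delta$ a small constant multiple of $e^{c\sqrt H}/\sqrt T$. ∎

## B Basic Properties of the Optimal Return

Start from $s_h=s$ and follow $\pi^*$. By the Bellman equation,

$$M_k=z+\sum_{j=h}^{k-1}r_j+V_k^*(s_k)-V_h^*(s)$$

is a martingale, and $q$ is the infimum of $\mathbb Ee^{-|M_{H+1}|}$.

**Lemma 7.** *Given the history up to $s_k$, the variable $M_{k+n}$ lies in an interval of length $n+\alpha$ and has variance at most $nv+\alpha^2/4$.*

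*Proof.* The first claim is immediate from the definition of $M$. For the second, condition on the history up to $s_k$. Let $\beta_j\le\alpha/2$ be the standard deviation of $V_j^*(s_j)$, and let $\xi_j=M_{j+1}-M_j$.

We have $V_{j+1}^*(s_{j+1})=(V_j^*(s_j)-r_j)+\xi_j$, and the two terms are uncorrelated. The standard deviation of $r_j$ is at most $1/2$. Hence

$$\beta_{j+1}^2\ge(\beta_j-\tfrac12)_+^2+\mathbb E\xi_j^2\ge\beta_j^2-v+\mathbb E\xi_j^2 .$$

The last step holds because $\beta^2-(\beta-\frac12)_+^2$ is increasing and equals $v$ at $\beta=\alpha/2$. Sum over $j$. ∎

**Proof of Proposition 1.** Observe $M$ once every $n$ steps, extending it as a constant after the episode ends. We obtain a martingale with $N=\lceil H/n\rceil$ steps. Each step has conditional range at most $B=n+\alpha$ and conditional variance at most $w=nv+\alpha^2/4\le B^2$. Its initial value has size at most $B/2$.

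Let $u_j$ be the infimum of $\mathbb Ee^{-|Y_j|}$ over martingales $Y$ with these two step bounds and $|Y_0|\le B$. Zero increments are allowed, so $u_j$ is nonincreasing. Also $u_0\ge e^{-B}$ and $q\ge u_N$.

**Step 1 (Staying in an interval).** Fix $\theta\in(0,1/2]$. Let $\chi(y)=\cos y$ for $|y|\le\pi/2-\theta$, and continue $\chi$ along its tangent lines. It is $1$-Lipschitz and vanishes at $\pm y_\theta$, where $y_\theta=\pi/2-\theta+\tan\theta\le2$. For $f\ge2B/(\theta\sin\theta)$, set

$$\omega=\frac{y_\theta}f,\qquad\gamma_f=\frac{\omega^2w}{2(1-\theta)}\le\frac1{16}.$$

Suppose that $y'$ is in the cosine part and $|y-y'|\le\omega B$. Since $\chi(y')\ge\sin\theta$ and $\omega B\le\theta\sin\theta$, we have $-\chi''(y')=\chi(y')\le\chi(y)/(1-\theta)$. Outside the cosine part, $\chi''=0$. Taylor's formula thus gives $\mathbb E\chi_+(\omega(x+\xi))\ge(1-\gamma_f)\chi_+(\omega x)$ for every allowed increment $\xi$. For $|Y_0|\le B$, iteration yields

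$$\mathbb E\chi_+(\omega Y_s)\ge\tfrac12(1-\gamma_f)^s.\tag{14}$$

**Step 2 (A recursion).** Suppose that $u_j\ge e^{-f}$. We claim that, from an arbitrary starting point $x$,

$$\mathbb Ee^{-|Y_j|}\ge e^{-f}(1-|x|/f)_+\ge\tfrac12e^{-f}\chi_+(\omega x).$$

The second inequality follows from the Lipschitz property. The first is clear for $|x|\le B$, so by symmetry let $x>B$. Let $\nu$ be the first time at which $Y\le B$, capped at $j$. Then $Y_\nu>0$. The conditional expectation of $e^{-|Y_j|}$ at time $\nu$ is at least $e^{-f}$ if $Y_\nu\le B$, and equals $e^{-Y_\nu}$ otherwise. Both are at least $e^{-f}(1-Y_\nu/f)$, and optional stopping proves the claim.

Combining the claim with (14), we obtain

$$u_j\ge e^{-f}\quad\Longrightarrow\quad u_{j+s}\ge\tfrac14e^{-f}(1-\gamma_f)^s.\tag{15}$$

**Step 3 (Parts 1 and 2).** For part 1, take $n=\lceil\alpha\rceil$, $\theta=1/2$ and $f=30\alpha+L$. Then $wN\le CL^3$, so $N\gamma_f\le CL$. Apply (15) with $j=0$ and $s=N$.

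For part 2, we have $\alpha=o(L)$. Take $n=\lceil\sqrt{\alpha L}\,\rceil$, so that $B=o(L)$ and $wN=(1+o(1))vH$. Fix $\theta$ and put $f_i=i\theta L$. Let $s_i$ be the largest integer with $\frac14(1-\gamma_{f_i})^{s_i}\ge e^{-\theta L}$. For fixed $i$,

$$s_i=(1+o(1))\frac{\theta L}{\gamma_{f_i}}=(1+o(1))\frac{3i^2\theta^3N}{c_\theta^3},\qquad c_\theta^3=\frac{(2y_\theta/\pi)^2}{1-\theta}.$$

For large $H$ we have $u_0\ge e^{-f_1}$, and (15) gives $u_{s_1+\dots+s_k}\ge e^{-f_{k+1}}$. Choose $k=\lfloor c_\theta/\theta\rfloor+1$. Since $\sum_{i\le k}3i^2\ge k^3$, eventually $s_1+\dots+s_k\ge N$. Thus $\log(1/q)\le(c_\theta+2\theta)L$, and $c_\theta\to1$ as $\theta\downarrow0$.

**Step 4 (Part 3).** Put $b=B/2+n$ and $\varphi(x)=\min\{1,(b-|x|)_+/n\}$. The conditional support of the next value of $Y$ has length at most $B$. It therefore lies in $[-B/2,\infty)$ or in $(-\infty,B/2]$.

On the first half-line, $\varphi(y)\ge(b-y)/(B+n)$, and the reflected inequality holds on the second. The martingale property gives $\mathbb E\varphi(x+\xi)\ge\frac n{B+n}\varphi(x)$. Our martingale starts where $\varphi=1$, and $e^{-|x|}\ge e^{-b}\varphi(x)$. Hence

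$$\log(1/q)\le\frac\alpha2+\frac{3n}2+N\log\Big(2+\frac\alpha n\Big).$$

Take $n=\lceil\sqrt H\,\rceil$. ∎

## C Technical Lemmas

The following facts are standard; compare Foster et al. (2021).

**Lemma 8.**

- (a) *For joint laws $p,p'$ of a pair $(U,U')$, $\ \mathbb E_{U\sim p}\mathrm{Hel}^2(p(\cdot|U),p'(\cdot|U))\le4\,\mathrm{Hel}^2(p,p')$.*
- (b) *If $0\le f\le F$, then $\mathbb E_{p'}f\le2\mathbb E_pf+2F\,\mathrm{Hel}^2(p,p')$.*
- (c) *The trajectory laws of a policy under kernels $P,P'$ satisfy*
$$\mathrm{Hel}^2(\mathbb P_\pi^P,\mathbb P_\pi^{P'})\le H\,\mathbb E_\pi^P\sum_{h<H}\mathrm{Hel}^2\big(P_h(\cdot|s_h,a_h),P_h'(\cdot|s_h,a_h)\big).$$
- (d) *$\mathrm{Hel}_\sigma(x,y)$ increases as $y$ moves away from $x$. If $|x-y|\le2H$, then $\mathrm{Hel}_\sigma^2(x,y)\ge cH^{-2}e^{-\min(|x|,|y|)}(x-y)^2$.*

*Proof.* (a) The left side is the squared distance from $p$ to $p(u)p'(u'|u)$. Use the triangle inequality through $p'$, then data processing.

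(b) Use $p'\le2p+2(\sqrt p-\sqrt{p'})^2$.

(c) Interpolate through the laws that use $P$ in the first $h$ layers and $P'$ afterwards. Apply the triangle inequality and Cauchy–Schwarz.

(d) With $\vartheta=\arcsin\sqrt\sigma$, we have $\mathrm{Hel}_\sigma(x,y)=2\sin(|\vartheta(x)-\vartheta(y)|/2)$ and $\vartheta'(u)\ge\frac14e^{-|u|/2}$. Integrate over a subinterval of length $\min\{1,|x-y|\}\ge|x-y|/(2H)$ adjacent to the endpoint of smaller absolute value. ∎

**Lemma 9.** *Suppose that every first action is $\gamma$-suboptimal in at least one of $\mathcal E_+,\mathcal E_-$. If an algorithm's two history laws have KL divergence at most $1/2$, then $BR_T\ge\gamma T/4$ under the uniform prior on $\{\mathcal E_+,\mathcal E_-\}$.*

*Proof.* Let $E_t$ be the event that the first action of $\tau_1^t$ is $\gamma$-suboptimal in $\mathcal E_+$. Pinsker's inequality gives $\mathbb P_+(E_t)+\mathbb P_-(E_t^c)\ge1/2$. Multiply by $\gamma/2$ and sum over $t$. ∎
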